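\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DontPrintSemicolon
\SetKwInOut{Input}{Input}

\newcommand{\eps}{\epsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hd}{\hat{d}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Private Correlation Clustering via Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Cohen-Addad et al.\ (2022) gave an efficient $(\eps,\delta)$-differentially private algorithm for correlation clustering on complete graphs with a constant approximation ratio and additive error $O(n \log^2 n \log(1/\delta)/\eps^2)$. We give a short, self-contained proof of their theorem, using a different algorithm. Every vertex publishes a noisy random projection of its neighborhood and a noisy degree, and we cluster the nearest-neighbor graph of the published points. Privacy follows from one comparison of densities, and accuracy from one elementary lemma about nearest neighbors. The proof also gives more: the algorithm satisfies pure differential privacy, and its additive error is $O(n \log^2 n/\eps^2)$.
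\end{abstract}

\section{Introduction}

Correlation clustering~\cite{BBC04} is a basic way of grouping objects from pairwise comparisons. Every pair among $n$ vertices is labeled ``$+$'' (similar) or ``$-$'' (dissimilar). A partition of the vertices pays one unit for each ``$+$'' pair that it separates and each ``$-$'' pair that it keeps together, and we look for a partition whose cost is close to the minimum, $\OPT$. Constant-factor approximation algorithms have been known since the problem was introduced~\cite{BBC04,CGW05,ACN08}.

When the labels describe relations between people, the partition should not give any one of them away. \emph{Differential privacy (DP)}~\cite{DMNS06} makes this precise by requiring that flipping one label have little effect on the distribution of the output. Bun, Eli\'a\v{s} and Kulkarni~\cite{BEK21} were the first to study correlation clustering under this constraint. They noted that the exponential mechanism~\cite{MT07} reaches cost $\OPT + O(n\log n/\eps)$ in exponential time, so the difficulty lies in being efficient. For fixed privacy parameters, their polynomial-time algorithm has additive error $\tilde O(n^{1.75})$, which Liu~\cite{Liu22} lowered to $\tilde O(n^{1.5})$.

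Nearly linear error was achieved by Cohen-Addad, Fan, Lattanzi, Mitrovi\'c, Norouzi-Fard, Parotsidis and Tarnawski~\cite[Theorem 1.1]{CFL22}. For $\eps>0$ and $\delta\in(0,\frac12)$, they give a polynomial-time $(\eps,\delta)$-DP algorithm whose cost, with probability at least $1-n^{-2}$, is at most
\begin{equation} \label{eq:known}
    O(1)\cdot\OPT + O\left(\frac{n\log^2 n\,\log(1/\delta)}{\eps^2}\right).
\end{equation}

\paragraph{Our Results and Technical Overview.}
We give a simple proof of this theorem, in a stronger form.

\begin{theorem} \label{thm:main}
    For every $\eps>0$, min-disagree correlation clustering on unweighted complete graphs admits a polynomial-time $(\eps,0)$-DP algorithm whose cost, with probability at least $1-n^{-2}$, is at most
    \[
        O(1)\cdot\OPT + O\left(\frac{n\log^2 n}{\eps^2}\right).
    \]
\end{theorem}

The hidden constants are absolute; they are large, and we have not tried to reduce them. An $(\eps,0)$-DP algorithm is also $(\eps,\delta)$-DP, and $\log(1/\delta)>\log 2$, so Theorem~\ref{thm:main} implies~\eqref{eq:known} over the whole range of parameters. Section~\ref{sec:algorithm} states the algorithm. Theorem~\ref{thm:privacy} in Section~\ref{sec:privacy} shows that it is private, and Theorem~\ref{thm:approx} in Section~\ref{sec:approx} bounds its cost.

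The algorithm of~\cite{CFL22} adds noise to the tests made by the parallel algorithm of~\cite{CLM21}, and then takes connected components of a subgraph of the true input. To prove privacy, one applies advanced composition to the tests and shows, through a case analysis with seven kinds of bad events, that one edge is unlikely to change the final clusters. To bound the cost, one imports the analysis of~\cite{CLM21} and shows that it survives the noise and two further changes to the algorithm.

We need none of these steps, because we read the input only once. Each vertex $v$ publishes a point $x_v$, which is a noisy projection of its ``$+$'' neighborhood to $O(\log n)$ dimensions, and a noisy degree $\hd(v)$. One label affects two vertices, each by a vector of constant length, so noise of length $O(\log n/\eps)$ hides it. Everything else is post-processing: we take the $\hd(v)$ points nearest to $x_v$ as a guess for the cluster of $v$, and run a non-private algorithm on the graph formed by these guesses.

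To see why the guesses are good, project the clusters of an optimal solution as well, and call their images \emph{centers}. Clusters are disjoint, so the center of a cluster $C$ is at squared distance $\Omega(|C|)$ from every other center. A point that strays from the center of $C$, or intrudes on it from another cluster, causes $O(|C|)$ mistakes in the guesses of the members of $C$. But such a point is at squared distance $\Omega(|C|)$ from its own center. Hence the number of mistakes is at most a constant times the sum of the squared distances of the points from their centers (Lemma~\ref{lem:nn}), and this sum is $O(\OPT+n\log^2 n/\eps^2)$.

\paragraph{Discussion of Related and Recent Work.}
The way we publish the data is not new. Kenthapadi, Korolova, Mironov and Mishra~\cite{KKMM13} proposed noisy random projections as a private way to share distances, with clustering and nearest-neighbor search among the intended uses. Ahmed, Jin and Liu~\cite{AJL13} applied them to the rows of an adjacency matrix, and sketching has recently been used to obtain pure privacy for other structured problems~\cite{Pur26}. Running a non-private correlation clustering algorithm on a private substitute for the input is the strategy of~\cite{BEK21}. Clustering by comparing neighborhoods goes back to~\cite{BBC04} and underlies~\cite{CLM21,AW22}; Cao, Roche and Su~\cite{CRS25} use random projections to speed up such comparisons for the non-private min-max objective. Charging misplaced points to their distances from well-separated centers is familiar from the analysis of stable and spectral clustering~\cite{BBG13,LR15}. Our contribution is the observation that noisy projections and degrees already determine a good correlation clustering of an arbitrary graph, and that nearest neighbors recover it.

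Eli\'a\v{s} et al.~\cite{EKK26} recently obtained cost $1.387\cdot\OPT+\tilde O(n)$ for constant $\eps$ and $\delta=n^{-10}$. Their ratio is far better than ours, but their algorithm starts from the clustering of~\cite{CFL22}, and so it relies on~\eqref{eq:known}. As for lower bounds, \cite{CFL22} also show that additive error $\Omega(n)$ is necessary, a separate result that we do not revisit. Fan and Zou~\cite{FZ26} raised this to $\Omega(n\log n/\eps)$ for fixed $\eps\le1$ and $\delta\le n^{-2}$. For fixed $\eps \le 1$, the additive error in Theorem~\ref{thm:main} is therefore within a factor $O(\log n)$ of optimal.

\section{Preliminaries} \label{sec:prelim}

The three lemmas of this section are standard. We include their proofs, so that Theorem~\ref{thm:main} does not depend on any cited result.

\paragraph{Correlation clustering.}
An instance is given by its graph $G$ of ``$+$'' pairs, on a set $V$ of $n\ge2$ vertices. We identify a graph with its set of edges, and a clustering $\cC$ with the graph that joins two vertices when they share a cluster. The cost of $\cC$ on $G$ is then $|G\sd\cC|$, and we write $\OPT(G)$ for its minimum.

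We need some non-private constant-factor approximation, and any one would do. The following is the Pivot algorithm~\cite{ACN08}, with pivots chosen in the manner of~\cite{vZW09,Vel22}.

\begin{lemma} \label{lem:pivot}
    Given a graph $H$, one can find a clustering $\cP$ with $|H\sd\cP|\le 9\cdot\OPT(H)$ in deterministic polynomial time.
\end{lemma}
\begin{proof}
    Call a triple of vertices \emph{bad} if it spans exactly two edges; every clustering errs on one of its pairs. Take a maximal family of bad triples no two of which share a pair, and let $F$ be the set of their pairs. Then $|F|\le3\cdot\OPT(H)$, and every bad triple contains a pair of $F$.

    Let $U$ be the set of vertices not yet clustered. If we make a cluster of $p\in U$ and its neighbors in $U$, the new errors are exactly the set $Q_p$ of pairs $\{u,v\}\subseteq U\setminus\{p\}$ for which $\{p,u,v\}$ is bad. Each bad triple in $U$ adds $3$ to $\sum_p|Q_p|$ and at least $1$ to $\sum_p|Q_p\cap F|$, so some $p$ has $|Q_p|\le3|Q_p\cap F|$. Use this $p$ and repeat. The sets $Q_p$ used in different rounds are disjoint, so the total cost is at most $3|F|$.
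\end{proof}

\paragraph{Differential privacy.}
Two graphs on $V$ are \emph{adjacent} if $|G\sd G'|=1$.

\begin{definition}
    A randomized algorithm $\cA$ is $(\eps,\delta)$-DP if $\Pr[\cA(G)\in S]\le e^\eps\Pr[\cA(G')\in S]+\delta$ for all adjacent $G,G'$ and all sets $S$ of outputs.
\end{definition}

Throughout, $\|\cdot\|$ is the Euclidean norm. Our noise is the multivariate form of Laplace noise~\cite{DMNS06,HT10}, whose density on $\bbR^m$ is proportional to $e^{-\|z\|/b}$. It can be sampled by multiplying a uniformly random unit vector by a sum of $m$ independent exponential variables of mean $b$. As usual, we allow algorithms to draw such real-valued samples.

\begin{lemma} \label{lem:noise}
    If $z\in\bbR^m$ has density proportional to $e^{-\|z\|/b}$, then $\Pr[\|z\|>2bm]\le(2/e)^m$.
\end{lemma}
\begin{proof}
    By scaling, $\E\, e^{\|z\|/(2b)}=\int e^{-\|z\|/(2b)}\,dz\,\big/\int e^{-\|z\|/b}\,dz=2^m$. Apply Markov's inequality.
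\end{proof}

\paragraph{Random projections.}
We use the Johnson--Lindenstrauss lemma with random signs~\cite{JL84,Ach03}, and only with constant distortion.

\begin{lemma} \label{lem:jl}
    Let $R$ be a uniformly random matrix in $\{\pm1/\sqrt k\}^{k\times V}$, and let $a\in\bbR^V$. Each of the inequalities $\|Ra\|^2\ge\frac12\|a\|^2$ and $\|Ra\|^2\le2\|a\|^2$ fails with probability at most $e^{-k/24}$.
\end{lemma}
\begin{proof}
    We may assume that $\|a\|=1$. Then $k\|Ra\|^2$ is a sum of $k$ independent copies of $S^2$, where the random sum $S=\sum_v\pm a_v$ satisfies $\E S^2=1$, $\E S^4\le3$ and $\E e^{tS}\le e^{t^2/2}$. With $g$ an independent standard Gaussian,
    \[
        \E e^{-S^2/6}\le1-\frac{\E S^2}{6}+\frac{\E S^4}{72}\le e^{-1/8}
        \qquad\text{and}\qquad
        \E e^{S^2/4}=\E e^{gS/\sqrt2}\le\E e^{g^2/4}=\sqrt2\,.
    \]
    By Markov's inequality, the failure probabilities are at most $e^{k/12-k/8}=e^{-k/24}$ and $(2/e)^{k/2}\le e^{-k/24}$.
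\end{proof}

\paragraph{Graph notation.}
The neighborhood $N(v)$ of $v$ in the input graph $G$ includes $v$ itself, and $d(v)=|N(v)|$. Given a clustering $\cC$, we write $C(v)$ for the cluster of $v$. The indicator vector of $A\subseteq V$ is $\one_A$, so that $\|\one_A-\one_B\|^2=|A\sd B|$. We abbreviate $\OPT(G)$ to $\OPT$.

\section{The Private Algorithm} \label{sec:algorithm}

Algorithm~\ref{alg:main} has one internal parameter, the dimension $k=\lceil120\ln n\rceil$. All ties are broken by a fixed rule. Every step takes polynomial time, and only Line~\ref{line:release} looks at the edges of $G$.

\begin{algorithm2e}[ht]
    \Input{a graph $G$ on $V$; a privacy parameter $\eps>0$}

    Draw $R\in\{\pm1/\sqrt k\}^{k\times V}$ uniformly at random.\;

    For each $v\in V$, independently draw $z_v\in\bbR^{k+1}$ with density proportional to $e^{-\eps\|z\|/3}$, and publish $(x_v,y_v)=\big(R\one_{N(v)},\,d(v)\big)+z_v\in\bbR^k\times\bbR$.\label{line:release}\;

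    For each $v\in V$, let $\hd(v)$ be the element of $\{1,\dots,n\}$ closest to $y_v$. Sort all vertices $u\in V$ by increasing $\|x_u-x_v\|$, and let $L(v)$ consist of the first $\hd(v)$ of them.\label{line:lists}\;

    Let $H$ be the graph that joins $u\ne v$ when $u\in L(v)$ and $v\in L(u)$. Output the clustering $\cP$ that Lemma~\ref{lem:pivot} finds for $H$.\;

    \caption{Private correlation clustering via nearest neighbors}
    \label{alg:main}
\end{algorithm2e}

\section{Analysis of Privacy} \label{sec:privacy}

\begin{theorem} \label{thm:privacy}
    Algorithm~\ref{alg:main} is $(\eps,0)$-DP.
\end{theorem}
\begin{proof}
    Fix $R$, which does not depend on the input. Adding or removing an edge changes $(R\one_{N(v)},d(v))$ only at its two endpoints. At each of them the change has length $\sqrt2$, because the columns of $R$ are unit vectors. By the triangle inequality, the joint density of the published vectors changes at every point by a factor of at most $e^{2\sqrt2\,\eps/3}\le e^\eps$. The output is a function of these vectors, so the probability of any set of outputs changes by a factor of at most $e^\eps$. Averaging over $R$ preserves this bound.
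\end{proof}

\section{Analysis of Approximation} \label{sec:approx}

We begin with the deterministic fact behind the algorithm: if points lie near well-separated centers on average, then their lists of nearest neighbors are close to their clusters on average.

\begin{lemma} \label{lem:nn}
    Let $\cC$ be a clustering of $V$, and let $(x_v)_{v\in V}$ and $(\mu_C)_{C\in\cC}$ be points of $\bbR^k$ such that
    \begin{equation} \label{eq:separation}
        \|\mu_C-\mu_D\|^2\ge\tfrac12\,(|C|+|D|)\qquad\text{for all distinct $C,D\in\cC$.}
    \end{equation}
    For each $v$, sort all $u\in V$ by increasing $\|x_u-x_v\|$, breaking ties arbitrarily, and let $M(v)$ consist of the first $|C(v)|$ of them. Then
    \[
        \sum_{v\in V}|M(v)\sd C(v)|\le512\sum_{v\in V}\|x_v-\mu_{C(v)}\|^2\,.
    \]
\end{lemma}
\begin{proof}
    Let $r_C=\sqrt{|C|}/8$. By~\eqref{eq:separation} and the concavity of the square root, $\|\mu_C-\mu_D\|\ge4r_C+4r_D$ for $C\ne D$. Define the \emph{core} and the \emph{ball} of a cluster $C$ by
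    \[
        K_C=\{u\in C:\|x_u-\mu_C\|\le r_C\}\,,\qquad
        B_C=\{u\in V:\|x_u-\mu_C\|\le3r_C\}\,,
    \]
    and let $X_C=(C\setminus K_C)\cup(B_C\setminus C)$ be the set of its strays and intruders.

    We first show that \textbf{the sets $X_C$ are small}. Every $u\in X_C$ has $\|x_u-\mu_{C(u)}\|\ge r_C$. For $u\in C\setminus K_C$ this holds by definition, and for $u\in B_C\setminus C$ the distance is at least $\|\mu_C-\mu_{C(u)}\|-3r_C\ge r_C$. Moreover, the balls are pairwise disjoint, so a vertex lies in at most two of the sets $X_C$: once as a stray and once as an intruder. Since $|C|=64r_C^2$, we get
    \begin{equation} \label{eq:few}
        \sum_{C\in\cC}|C|\cdot|X_C|\le128\sum_{u\in V}\|x_u-\mu_{C(u)}\|^2\,.
    \end{equation}

    Next we show that \textbf{the sets $X_C$ pay for all mistakes}. Let $v\in K_C$. We have $\|x_u-x_v\|\le2r_C$ for $u\in K_C$, and $\|x_u-x_v\|>2r_C$ for $u\notin B_C$. So the sorted list of $v$ goes through all of $K_C$ before it leaves $B_C$, and hence $M(v)\supseteq K_C$ or $M(v)\subseteq B_C$. In the first case $C\setminus M(v)\subseteq X_C$, and in the second $M(v)\setminus C\subseteq X_C$. These two differences have the same size, because $|M(v)|=|C|$. In either case, therefore, $|M(v)\sd C|\le2|X_C|$. There are at most $|X_C|$ vertices $v\in C\setminus K_C$, and each of them trivially has $|M(v)\sd C|\le2|C|$. Thus
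    \[
        \sum_{v\in C}|M(v)\sd C|\le4\,|C|\cdot|X_C|\,.
    \]
    Summing over $C$ and applying~\eqref{eq:few} proves the lemma.
\end{proof}

It remains to apply the lemma to an optimal clustering.

\begin{theorem} \label{thm:approx}
    With probability at least $1-n^{-2}$, the output $\cP$ of Algorithm~\ref{alg:main} satisfies
    \[
        |G\sd\cP|\le O(1)\cdot\OPT+O\left(\frac{n\log^2n}{\eps^2}\right).
    \]
\end{theorem}
\begin{proof}
    Fix an optimal clustering $\cC$ of $G$ before $R$ is drawn. Let $\Delta_v=|N(v)\sd C(v)|$, so that $\sum_v\Delta_v=2\cdot\OPT$. Put $\mu_C=R\one_C$ and $Z=6(k+1)/\eps$. Consider the inequalities~\eqref{eq:separation} together with
    \begin{equation} \label{eq:close}
        \|R\one_{N(v)}-\mu_{C(v)}\|^2\le2\Delta_v
        \qquad\text{and}\qquad
        \|z_v\|\le Z
        \qquad\text{for all $v\in V$.}
    \end{equation}
    Each of them fails with probability at most $e^{-k/24}\le n^{-5}$. This follows from Lemma~\ref{lem:jl} with $a=\one_C-\one_D$ or $a=\one_{N(v)}-\one_{C(v)}$, and from Lemma~\ref{lem:noise} with $b=3/\eps$ and $m=k+1$. There are at most $\binom n2+2n\le n^3$ inequalities, so all of them hold with probability at least $1-n^{-2}$. Assume that they do.

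    By~\eqref{eq:close}, the published points satisfy
    \[
        \|x_v-\mu_{C(v)}\|^2\le\big(\sqrt{2\Delta_v}+Z\big)^2\le4\Delta_v+2Z^2\,.
    \]
    As for the degrees, $|\hd(v)-y_v|\le|d(v)-y_v|\le Z$, so $|\hd(v)-d(v)|\le2Z$. An integer is at most its square, which gives
    \[
        \big|\hd(v)-|C(v)|\big|\le\big|d(v)-|C(v)|\big|+|\hd(v)-d(v)|^2\le\Delta_v+4Z^2\,.
    \]

    Define $M(v)$ as in Lemma~\ref{lem:nn}, using the order from Line~\ref{line:lists}. Then $L(v)$ and $M(v)$ are prefixes of the same list, so $|L(v)\sd M(v)|=\big|\hd(v)-|C(v)|\big|$. If $H$ and $\cC$ differ on a pair $\{u,v\}$, then $u\in L(v)\sd C(v)$ or $v\in L(u)\sd C(u)$. Hence, by Lemma~\ref{lem:nn},
    \begin{align*}
        |H\sd\cC|
        &\le\sum_v|L(v)\sd M(v)|+\sum_v|M(v)\sd C(v)|\\
        &\le\sum_v(\Delta_v+4Z^2)+512\sum_v(4\Delta_v+2Z^2)
        =O(\OPT+nZ^2)\,.
    \end{align*}
    Finally, $|H\sd\cP|\le9\cdot\OPT(H)\le9\,|H\sd\cC|$ by Lemma~\ref{lem:pivot}, and so
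    \[
        |G\sd\cP|\le|G\sd\cC|+|\cC\sd H|+|H\sd\cP|\le\OPT+10\,|H\sd\cC|=O(\OPT+nZ^2)\,.
    \]
    Since $Z=O(\log n/\eps)$, this is the claimed bound.
\end{proof}

Theorems~\ref{thm:privacy} and~\ref{thm:approx} together prove Theorem~\ref{thm:main}.

\end{document}
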